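\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\renewcommand{\qedsymbol}{$\diamond$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A note on piecewise smooth verification for\\
stochastic control problems with model uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of S\^{\i}rbu's theorem on stochastic control with model
uncertainty, under the original assumptions: compact action sets, continuous
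coefficients that are locally Lipschitz and of linear growth in the state, and a
bounded continuous pay-off. By that theorem, a controller using elementary
feed-back strategies can guarantee as much against open-loop controls as against
elementary feed-back strategies. The common value is the unique bounded
continuous viscosity solution of the lower Isaacs equation and satisfies the
dynamic programming principle. Our proof applies Perron's method to finite maxima
and minima of smooth functions. The Perron step then involves no probability, and
a single It\^o estimate connects it to the control problem.
\end{abstract}

\section{Introduction}

We revisit the robust control problem of S\^{\i}rbu \cite{S-note}. A controller
observes the state of a diffusion and changes action at finitely many stopping
rules. Nature selects the model through an open-loop control, which may use more
information than the driving noise. The main theorem of \cite{S-note} identifies
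the value $V$ of this problem with the lower value $V^-$ of the game in which
nature also plays feed-back strategies.

The proof in \cite{S-note} uses the Stochastic Perron Method of \cite{BS}. It
also relies on the main theorem of \cite{S-game}, where $V^-$ is characterized by
further constructions of the same kind. The simplest proof of $V=V^-$ known to
us, and the closest to ours, is the Asymptotic Perron Method of \cite{S-asymp},
which works with deterministic time grids. In both methods a semi-solution is
defined by an inequality between conditional expectations, required after every
possible earlier play. The local modification in Perron's argument must preserve
that inequality, so a new strategy has to be built and analyzed inside the Perron
step.

We use a class defined by pointwise inequalities instead. A sub-solution is a
{\bf maximum of finitely many smooth functions, each of which satisfies the
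differential inequality where it attains the maximum}. Perron's modification only
adds one function to the list, so it stays in the class. The maximum is also as
good as a smooth function for verification. At each point of a time grid the
controller looks at the largest function and holds an action suited to it. If
another function overtakes it before the next grid point, this is to the
controller's advantage. Finite minima serve nature in the same way. The equality
$V=V^-$, the Isaacs equation and both halves of the dynamic programming principle
then follow together from viscosity comparison.

The ingredients have precedents. The modification argument is Ishii's
\cite{Ishii}. Approximation of viscosity solutions by piecewise smooth
semi-solutions is used, for a different equation, by Calder and Smart
\cite[Section 3]{CS}, who call it folklore. Ancona and Bressan \cite{AB} build
nearly optimal feed-backs for deterministic systems from piecewise quadratic
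approximations of the value. Strategies that sample the state on a grid, and
replies that depend on the opponent's current action, go back to Krasovskii and
Subbotin \cite{KS}; for stochastic games see \cite{FH} and \cite{S-asymp}, where
one-step errors are summed as they are below. \'Swi\k{e}ch \cite{Sw} carries out
verification for Elliott--Kalton games by regularizing viscosity solutions. Our
contribution is the observation that piecewise smooth semi-solutions can replace
both stochastic semi-solutions and regularization in this problem.

No result of \cite{S-note,S-game,S-asymp} is used. We assume only standard It\^o
theory and, for the comparison principle that those papers also need, two
standard tools from \cite{CIL}.

\section{Stochastic Control with Model Uncertainty}

\subsection{The Stochastic System}

Let $\sU,\sV$ be compact metric spaces and $Q\triangleq[0,T]\times\R^d$. For each
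initial time $s$, fix a probability space with a filtration
$\mathbb{F}=(\mathcal{F}_t)_{s\le t\le T}$ satisfying the usual conditions, and a
$d'$-dimensional $\mathbb{F}$-Brownian motion $W$. The filtration need not be
generated by $W$. The state equation is
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t,u_t,v_t)\,dt+\sigma(t,X_t,u_t,v_t)\,dW_t,\qquad X_s=x .
\end{equation}

\noindent{\bf Standing assumption.} The pay-off $g:\R^d\to\R$ is bounded and
continuous, and:
\begin{itemize}
\item[\bf(C)] $b:Q\times\sU\times\sV\to\R^d$ and
$\sigma:Q\times\sU\times\sV\to\R^{d\times d'}$ are continuous;
\item[\bf(L)] $b,\sigma$ are Lipschitz in $x$ on bounded sets, uniformly in
$(t,u,v)$;
\item[\bf(GL)] $|b|+|\sigma|\le C(1+|x|)$ for a constant $C$.
\end{itemize}

We write $Z_t\triangleq(t,X_t)$ and $\|g\|\triangleq\sup|g|$, and use the
Frobenius norm for matrices. The following facts about open-loop controls are
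classical (see \cite[Section 2.5]{Kr} and localize). For predictable $u,v$,
equation \eqref{eq:sde} has a unique continuous adapted solution, which is square
integrable. If two pairs of controls agree up to a stopping time, so do the
solutions. Finally,
\begin{equation}\label{eq:moment}
\E|Z_t-Z_r|\le C_x\sqrt{t-r},\qquad s\le r\le t\le T,
\end{equation}
where $C_x=C'(1+|x|)$ and $C'$ depends only on $C$ and $T$.

\subsection{The Zero-Sum Game}

Let $(\mathcal{B}^s_t)_{s\le t\le T}$ be the raw filtration of the coordinate
process on $C([s,T],\R^d)$. Its $[s,T]$-valued stopping times are called stopping
rules, and they form the set $\mathbb{B}^s$.

\begin{Definition}[Elementary strategies, \cite{S-game}]
An elementary strategy with values in a separable metric space is a map of the
form
\[
\alpha(t,y)=\xi_k(y)\quad\text{for }\ \tau_{k-1}(y)<t\le\tau_k(y),
\qquad k=1,\dots,n,
\]
where $s=\tau_0\le\dots\le\tau_n=T$ are stopping rules and $\xi_k$ is
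$\mathcal{B}^s_{\tau_{k-1}}$-measurable. Those with values in $\sU$ form
$\mathcal{A}(s)$, and those with values in $\sV$ form $\mathcal{B}(s)$.
\end{Definition}

Let $X^{s,x;\alpha,\beta}$ solve \eqref{eq:sde} with $u_t=\alpha(t,X)$ and
$v_t=\beta(t,X)$ (see Proposition \ref{prop:state}). The lower value of the game
is
\[
V^-(s,x)\triangleq\sup_{\alpha\in\mathcal{A}(s)}\ \inf_{\beta\in\mathcal{B}(s)}
\E\big[g(X^{s,x;\alpha,\beta}_T)\big].
\]
For $\varphi\in C^{1,2}(Q)$ and $z=(t,x)$, put
\begin{align*}
G^{u,v}\varphi(z)&\triangleq\varphi_t(z)+b(z,u,v)\cdot\varphi_x(z)
+\tfrac12\mathrm{Tr}\big(\sigma\sigma^T(z,u,v)\,\varphi_{xx}(z)\big),\\
F\varphi(z)&\triangleq\max_{u\in\sU}\min_{v\in\sV}G^{u,v}\varphi(z).
\end{align*}
The function $F\varphi$ is continuous. The lower Isaacs equation is
\begin{equation}\label{eq:isaacs}
-Fw=0\ \text{ on }[0,T)\times\R^d,\qquad w(T,\cdot)=g.
\end{equation}
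An upper semicontinuous (USC) function $w$ on $Q$ is a viscosity sub-solution if
$w(T,\cdot)\le g$ and $F\varphi(z)\ge0$ whenever $\varphi\in C^{1,2}(Q)$ and
$w-\varphi$ has a local maximum, relative to $Q$, at $z\in[0,T)\times\R^d$. Lower
semicontinuous (LSC) super-solutions are defined with minima and the opposite
inequalities. As in \cite{S-note}, the time $t=0$ is included.

\subsection{The Problem with Model Uncertainty}

Let $\mathcal{V}(s)$ be the set of $\mathbb{F}$-predictable $\sV$-valued
processes, and let $X^{s,x;\alpha,v}$ solve \eqref{eq:sde} with
$u_t=\alpha(t,X)$. The robust value is
\[
V(s,x)\triangleq\sup_{\alpha\in\mathcal{A}(s)}\ \inf_{v\in\mathcal{V}(s)}
\E\big[g(X^{s,x;\alpha,v}_T)\big].
\]

\begin{Theorem}[{S\^{\i}rbu \cite[Theorem 2.3]{S-note}}]\label{thm:main}
Suppose that the standing assumption holds.
\begin{enumerate}
\item For $(s,x)\in Q$, $\alpha\in\mathcal{A}(s)$ and $v\in\mathcal{V}(s)$, the
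strong, $\mathbb{F}$-adapted solution $X^{s,x;\alpha,v}$ exists and is unique.
\item $V=V^-$, and this function is the unique bounded continuous viscosity
solution of \eqref{eq:isaacs}. In particular, it does not depend on $\mathbb{F}$.
\item For $(s,x)\in Q$ and $\rho\in\mathbb{B}^s$, writing $X=X^{s,x;\alpha,v}$,
\[
V(s,x)=\sup_{\alpha\in\mathcal{A}(s)}\ \inf_{v\in\mathcal{V}(s)}
\E\big[V\big(\rho(X),X_{\rho(X)}\big)\big].
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}
The arXiv version of \cite{S-note} has $g$ in place of $V$ on the right of item 3.
This is a misprint, since $\rho\equiv s$ would give $V(s,\cdot)=g$; the intended
form is that of its inequality (6). Uniqueness in item 2 is understood there among
bounded functions, as in its Theorem 2.2. Without a growth restriction, uniqueness
fails even for the heat equation.
\end{Remark}

\section{Proofs}

We start with the state equation, for which we need two remarks on strategies.

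\smallskip\noindent{\bf(a)} \emph{Let $\tau$ be a stopping rule and $\xi$ be
$\mathcal{B}^s_\tau$-measurable. If $y'=y$ on $[s,\tau(y)]$, then
$\tau(y')=\tau(y)$ and $\xi(y')=\xi(y)$.} Indeed, for $t=\tau(y)$ the set
$\{\tau=t,\ \xi=\xi(y)\}$ lies in $\mathcal{B}^s_t$ and contains $y$, so it
contains $y'$.

\smallskip\noindent{\bf(b)} \emph{A pair of elementary strategies is an
elementary strategy, and hence so is any Borel function of the pair.} To see this,
merge the two lists of stopping rules, path by path, into
$\theta_0\le\dots\le\theta_m$. Each $\theta_l$ is a minimum of maxima of stopping
rules, so it is a stopping rule. On $(\theta_l,\theta_{l+1}]$, either strategy
equals its own $\xi_k$ on the set $\{\tau_{k-1}\le\theta_l<\tau_k\}$. This value
is $\mathcal{B}^s_{\theta_l}$-measurable, if we assign a constant on
$\{\theta_l=T\}$.

\begin{Proposition}\label{prop:state}
For $\alpha\in\mathcal{A}(s)$, $v\in\mathcal{V}(s)$ and $\beta\in\mathcal{B}(s)$,
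the strong solutions $X^{s,x;\alpha,v}$ and $X^{s,x;\alpha,\beta}$ exist and are
unique.
\end{Proposition}

\begin{proof}
For continuous adapted $X$, each $\tau_k(X)$ is a stopping time and $\xi_k(X)$ is
$\mathcal{F}_{\tau_{k-1}(X)}$-measurable, so all controls below are predictable.

Let $X^0\equiv x$. Given $X^{k-1}$, let $u^k$ equal $\alpha(\cdot,X^{k-1})$ up to
$\theta=\tau_{k-1}(X^{k-1})$ and $\xi_k(X^{k-1})$ afterwards. Let $X^k$ be the
open-loop solution for $(u^k,v)$. We claim that $u^k=\alpha(\cdot,X^k)$ up to
$\tau_k(X^k)$. First, $X^k=X^{k-1}$ on $[s,\theta]$: for $k=1$ we have $\theta=s$,
and for $k>1$ the claim for $k-1$ gives $u^k=u^{k-1}$ up to $\theta$. By (a), the
functions $\tau_0,\dots,\tau_{k-1}$ and $\xi_1,\dots,\xi_k$ then take the same
values at $X^k$ and $X^{k-1}$, which proves the claim. Thus $X^n$ is a solution.

Suppose two solutions $X,Y$ agree up to $\tau_{k-1}(X)$. By (a) they use the same
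controls up to $\tau_k(X)\wedge\tau_k(Y)$, so they agree up to that time. By (a)
again, $\tau_k(X)=\tau_k(Y)$. Induction gives $X=Y$.

By (b), the same argument applies to the strategy $(\alpha,\beta)$.
\end{proof}

For a bounded Borel function $f$ on $Q$ and $\rho\in\mathbb{B}^s$, put
\[
J_\rho f(s,x)\triangleq\sup_{\alpha\in\mathcal{A}(s)}\inf_{v\in\mathcal{V}(s)}
\E\big[f(Z_{\rho(X)})\big],\qquad
J^-_\rho f(s,x)\triangleq\sup_{\alpha\in\mathcal{A}(s)}\inf_{\beta\in\mathcal{B}(s)}
\E\big[f(Z_{\rho(X)})\big],
\]
with $X=X^{s,x;\alpha,v}$ and $X=X^{s,x;\alpha,\beta}$, respectively. Both are
monotone in $f$. The open-loop control $v_t=\beta(t,X^{s,x;\alpha,\beta})$
produces the same state as $\beta$, so
\begin{equation}\label{eq:easy}
J_\rho f\le J^-_\rho f\qquad\text{and}\qquad V\le V^-.
\end{equation}

Let $\mathcal{D}$ be the set of $\varphi\in C^{1,2}(Q)$ that depend only on $t$
when $|x|\ge R$, for some $R$. For such $\varphi$, the function
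$\sigma^T\varphi_x$ is bounded, and $G^{u,v}\varphi(z)$ is bounded and uniformly
continuous in $(z,u,v)$.

\begin{Definition}[Piecewise smooth semi-solutions]
The class $\mathcal{S}^-$ consists of the finite maxima $\Phi=\max_i\varphi_i$ of
functions $\varphi_i\in\mathcal{D}$ such that
\[
\Phi(T,\cdot)\le g,\qquad
F\varphi_i(z)\ge0\ \text{ whenever }\ \varphi_i(z)=\Phi(z).
\]
The class $\mathcal{S}^+$ consists of the finite minima $\Psi=\min_i\psi_i$ of
functions $\psi_i\in\mathcal{D}$ such that
\[
\Psi(T,\cdot)\ge g,\qquad
F\psi_i(z)\le0\ \text{ whenever }\ \psi_i(z)=\Psi(z).
\]
A piece is called active at $z$ if it attains the maximum, or the minimum, at $z$.
\end{Definition}

The constants $\pm\|g\|$ belong to $\mathcal{S}^\pm$. Joining the lists of pieces
shows that $\mathcal{S}^-$ is closed under finite maxima and $\mathcal{S}^+$ under
finite minima.

\begin{Lemma}[Verification]\label{lem:ver}
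For $\Phi\in\mathcal{S}^-$, $\Psi\in\mathcal{S}^+$, $(s,x)\in Q$ and
$\rho\in\mathbb{B}^s$,
\[
\Phi(s,x)\le J_\rho\Phi(s,x),\qquad J^-_\rho\Psi(s,x)\le\Psi(s,x).
\]
\end{Lemma}

\begin{proof}
We may assume $s<T$. Fix $\eps>0$, and let $i(z)$ be the least index of a piece of
$\Phi$ active at $z$. Let $a(z)$ be the first term of a fixed dense sequence in
$\sU$ such that
\[
\min_{v\in\sV}G^{a(z),v}\varphi_{i(z)}(z)>-\eps .
\]
Such a term exists because $F\varphi_{i(z)}(z)\ge0$, and the maps $i,a$ are Borel.
By boundedness and uniform continuity, there is $K=K(\Phi,\eps)$ with
\[
|G^{u,v}\varphi_i(z)-G^{u,v}\varphi_i(z')|\le\eps+K|z-z'|
\qquad\text{for all }i,u,v,z,z'.
\]
Let $h=(T-s)/N$ and $t_k=s+kh$. Define $\alpha\in\mathcal{A}(s)$ by
$\alpha(t,y)=a(t_k,y(t_k))$ for $t_k<t\le t_{k+1}$.

Take any $v\in\mathcal{V}(s)$. Write $X=X^{s,x;\alpha,v}$, $u_t=\alpha(t,X)$,
$i_k=i(Z_{t_k})$ and $\theta_k=t_k\wedge\rho(X)$. The last two displays give
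\[
G^{u_t,v_t}\varphi_{i_k}(Z_t)\ge-2\eps-K|Z_t-Z_{t_k}|,\qquad t_k<t\le t_{k+1}.
\]
Moreover,
\begin{equation}\label{eq:key}
\Phi(Z_{\theta_{k+1}})-\Phi(Z_{\theta_k})\ \ge\
\varphi_{i_k}(Z_{\theta_{k+1}})-\varphi_{i_k}(Z_{\theta_k}).
\end{equation}
Indeed, both sides vanish if $\rho(X)\le t_k$. Otherwise $\theta_k=t_k$, and
$\varphi_{i_k}\le\Phi$ with equality at $Z_{t_k}$.

Apply It\^o's formula to $\varphi_i$ on each event
$\{i_k=i,\ \rho(X)>t_k\}\in\mathcal{F}_{t_k}$. The stochastic integrals have
bounded integrands, so they have mean zero. With \eqref{eq:moment} we get
\[
\E\big[\Phi(Z_{\theta_{k+1}})-\Phi(Z_{\theta_k})\big]
\ge\E\int_{\theta_k}^{\theta_{k+1}}G^{u_t,v_t}\varphi_{i_k}(Z_t)\,dt
\ge-h\big(2\eps+KC_x\sqrt h\big).
\]
Summing over $k=0,\dots,N-1$ yields
\begin{equation}\label{eq:sum}
\E\big[\Phi(Z_{\rho(X)})\big]\ge\Phi(s,x)-T\big(2\eps+KC_x\sqrt h\big)
\qquad\text{for every }v\in\mathcal{V}(s).
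\end{equation}
Letting $N\to\infty$ and then $\eps\to0$ proves the first inequality.

For the second, let $i(z)$ and $K$ refer to $\Psi$. Now
$\min_vG^{u,v}\psi_{i(z)}(z)\le0$ for every $u$. Let $c(z,u)$ be the first term of
a fixed dense sequence in $\sV$ with $G^{u,c(z,u)}\psi_{i(z)}(z)<\eps$; the map
$c$ is Borel. Given any $\alpha\in\mathcal{A}(s)$, put
\[
\beta(t,y)=c\big((t_k,y(t_k)),\,\alpha(t,y)\big),\qquad t_k<t\le t_{k+1}.
\]
The sampled position $(t_k,y(t_k))$ is a $Q$-valued elementary strategy, so
$\beta\in\mathcal{B}(s)$ by (b). Along $X=X^{s,x;\alpha,\beta}$ we have
$G^{u_t,v_t}\psi_{i_k}(Z_t)\le2\eps+K|Z_t-Z_{t_k}|$ on $(t_k,t_{k+1}]$, and
\eqref{eq:key} holds for $\Psi$ with the opposite inequality. The same computation
gives $\E[\Psi(Z_{\rho(X)})]\le\Psi(s,x)+T(2\eps+KC_x\sqrt h)$. This bound does
not depend on $\alpha$, and we conclude as before.
\end{proof}

Taking $\rho\equiv T$ and using \eqref{eq:easy}, we obtain
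\begin{equation}\label{eq:chain}
-\|g\|\ \le\ w^-\triangleq\sup_{\Phi\in\mathcal{S}^-}\Phi\ \le\ V\ \le\ V^-\ \le\
w^+\triangleq\inf_{\Psi\in\mathcal{S}^+}\Psi\ \le\ \|g\|.
\end{equation}
No further probabilistic argument is needed.

\begin{Proposition}[Perron's method with finitely many pieces]\label{prop:perron}
The function $w^-$ is an LSC viscosity super-solution of \eqref{eq:isaacs}, and
$w^+$ is a USC viscosity sub-solution.
\end{Proposition}

\begin{proof}
As a supremum of continuous functions, $w^-$ is LSC.

\emph{Terminal condition.} Given $x_0$ and $\eps>0$, choose a smooth $f\le g$,
constant outside a compact set, with $f(x_0)\ge g(x_0)-\eps$. For large $\lambda$,
the single piece $f(x)-\lambda(T-t)$ belongs to $\mathcal{S}^-$. Hence
$w^-(T,\cdot)\ge g$.

\emph{Super-solution property.} Suppose that $w^--\varphi$ has a local minimum,
equal to $0$, at $z_0\in[0,T)\times\R^d$, and that $F\varphi(z_0)>0$. Take a
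smooth cut-off $0\le\chi\le1$, equal to $1$ near $z_0$, whose support
$\Gamma\subset Q$ is compact and so small that $\varphi\le w^-$ on $\Gamma$.
Replace $\varphi$ by
\[
\chi\cdot\big(\varphi-|z-z_0|^4\big)-(1-\chi)\big(\|g\|+1\big).
\]
This changes neither $\varphi(z_0)$ nor $F\varphi(z_0)$. Now
$\varphi\in\mathcal{D}$, $\varphi<w^-$ on $Q\setminus\{z_0\}$, and
$\varphi=-\|g\|-1$ outside $\Gamma$.

The set $O=\{t<T,\ F\varphi>0\}$ is open in $Q$ and contains $z_0$. Thus the open
sets $\{\Phi>\varphi\}$, $\Phi\in\mathcal{S}^-$, cover the compact set
$\Gamma\setminus O$. Choose a finite subcover, and let $\Phi\in\mathcal{S}^-$ be
the maximum of the corresponding functions and the constant $-\|g\|$. Then
$\Phi-\varphi$ is bounded away from zero on $\Gamma\setminus O$ and is at least
$1$ outside $\Gamma$. So, for some $\delta>0$,
\[
\Phi>\varphi+\delta\quad\text{on }Q\setminus O.
\]
In $\Phi\vee(\varphi+\delta)$ the new piece can be active only in $O$, where
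$t<T$ and $F(\varphi+\delta)>0$. An old piece can be active only where it was
active in $\Phi$. Therefore $\Phi\vee(\varphi+\delta)\in\mathcal{S}^-$. Its value
at $z_0$ is at least $w^-(z_0)+\delta$, contrary to the definition of $w^-$.

The argument applies equally with $-g$ in place of $g$ and
$-F(-\varphi)=\min_u\max_vG^{u,v}\varphi$ in place of $F\varphi$. This turns
$\mathcal{S}^-$ into $-\mathcal{S}^+$ and gives the assertion about $w^+$.
\end{proof}

The last ingredient is the usual comparison principle. For completeness, its
standard proof is given at the end of the section.

\begin{Lemma}[Comparison]\label{lem:comp}
If $w_1$ is a bounded USC viscosity sub-solution of \eqref{eq:isaacs} and $w_2$ is
a bounded LSC viscosity super-solution, then $w_1\le w_2$ on $Q$.
\end{Lemma}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Item 1 is contained in Proposition \ref{prop:state}.

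Proposition \ref{prop:perron} and Lemma \ref{lem:comp} give $w^+\le w^-$. By
\eqref{eq:chain}, $w^-=V=V^-=w^+$. This function is therefore a bounded continuous
viscosity solution, and it is the only one by Lemma \ref{lem:comp}. This is item 2.

For item 3, let $\Phi\in\mathcal{S}^-$ and $\Psi\in\mathcal{S}^+$. Since
$\Phi\le V\le\Psi$, Lemma \ref{lem:ver} and \eqref{eq:easy} give, at $(s,x)$,
\[
\Phi\le J_\rho\Phi\le J_\rho V\le J^-_\rho V\le J^-_\rho\Psi\le\Psi .
\]
The supremum of the left side and the infimum of the right side both equal
$V(s,x)$. Hence $J_\rho V(s,x)=V(s,x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
We use two facts from \cite{CIL}.
\begin{itemize}
\item \emph{Penalization} (Proposition 3.7 there). On a compact set, let $f$ be
real-valued and USC, and let $P\ge0$ be continuous and vanish somewhere. If $e_n$
maximizes $f-nP$, then $nP(e_n)\to0$, and every limit point of $(e_n)$ maximizes
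$f$ over $\{P=0\}$.
\item \emph{Theorem on sums} (Theorem 3.2 there). Let $f_1$ be USC and $f_2$ LSC
on a locally compact subset $\mathcal{O}$ of a Euclidean space, and let $P$ be
smooth. Suppose $f_1(z)-f_2(z')-P(z,z')$ has a local maximum on $\mathcal{O}^2$ at
$(z,z')$, and let $A=D^2P(z,z')$. For each $\kappa>0$ there are elements
$(D_zP,M_1)\in\bar J^{2,+}_{\mathcal O}f_1(z)$ and
$(-D_{z'}P,M_2)\in\bar J^{2,-}_{\mathcal O}f_2(z')$ of the closed semijets with
$\mathrm{diag}(M_1,-M_2)\le A+\kappa A^2$.
\end{itemize}

By (GL), the function $q=e^{\lambda(T-t)}(1+|x|^2)$ satisfies $G^{u,v}q\le-1$ for
all $u,v$ if $\lambda$ is large. For $\eta>0$, the function
$\tilde w=w_1-\eta q$ is then a strict sub-solution: its test functions satisfy
$F\varphi\ge F(\varphi+\eta q)+\eta\ge\eta$ at contact points. If the lemma fails,
we can fix $\eta$ with $\sup(\tilde w-w_2)>0$. For $m,n\ge1$, let $(t,x,r,y)$
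maximize
\[
\tilde w(t,x)-w_2(r,y)-\tfrac n2|x-y|^2-\tfrac m2(t-r)^2
\]
over $Q^2$. The maximum is positive, and is attained in a compact set independent
of $m,n$.

By penalization, for fixed $n$ and along a subsequence $m\to\infty$, the
maximizers converge to a maximizer $(t_n,x_n,t_n,y_n)$ under the constraint $t=r$.
By penalization again, $n|x_n-y_n|^2\to0$ and every limit point of $(t_n,x_n)$
maximizes $\tilde w-w_2$. Since $\tilde w<w_2$ at time $T$, we have $t_n<T$ for
large $n$.

For such $n$ and large $m$ in the subsequence, apply the theorem on sums with
$\mathcal{O}=[0,T)\times\R^d$ and $\kappa=1/n$. Both jets have first-order part
$(m(t-r),\,n(x-y))$. The spatial blocks $N_1,N_2$ of $M_1,M_2$ satisfy
\[
N_1\xi\cdot\xi-N_2\xi'\cdot\xi'\le3n|\xi-\xi'|^2,\qquad\xi,\xi'\in\R^d .
\]
The viscosity inequalities extend to closed semijets by continuity. Subtracting
them, and taking for $\xi,\xi'$ the columns of $\sigma(t,x,u,v)$ and
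$\sigma(r,y,u,v)$, we find
\[
\eta\le\max_{u,v}\Big\{n|x-y|\,|b(t,x,u,v)-b(r,y,u,v)|
+\tfrac{3n}2|\sigma(t,x,u,v)-\sigma(r,y,u,v)|^2\Big\}.
\]
Let $m\to\infty$ using (C), and then use (L). This gives
$\eta\le C''n|x_n-y_n|^2$ with $C''$ independent of $n$, which is impossible for
large $n$.
\end{proof}

\section{Additional Comments}

\begin{enumerate}
\item Well-posedness and comparison are common to this proof and the earlier ones.
Everything else is contained in Lemma \ref{lem:ver} and Proposition
\ref{prop:perron}. They replace the stochastic Perron construction of
\cite{S-note}, and also the characterization and the dynamic programming principle
for $V^-$ that it takes from \cite{S-game}. Strategies started at a stopping rule,
their concatenation, conditional sub-martingale inequalities and the countable
selection lemma of \cite{BS} are not needed. Neither are the gauge functions and
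the exit-time estimate of \cite{S-asymp}.

\item The classes $\mathcal{S}^\pm$ are defined from $b,\sigma,g$ alone. This
explains why the information available to nature has no effect on the value.

\item The proof also exhibits nearly optimal Markov strategies, whose existence is
known from \cite{S-asymp}. Given $R,\eta>0$, finitely many of the open sets
$\{\Phi>V-\eta\}$ cover $[0,T]\times\{|x|\le R\}$. Hence a single
$\Phi\in\mathcal{S}^-$ exceeds $V-\eta$ there. By \eqref{eq:sum} with $\eps$ small
and $\rho\equiv T$, one Borel map $a:Q\to\sU$, sampled on any sufficiently fine
uniform grid, is $2\eta$-optimal for all $s$, all $|x|\le R$ and all filtrations
allowed in Section 2.1.
\end{enumerate}

\end{document}
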